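\documentclass[12pt, reqno]{elsarticle}

\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}

\begin{document}

\title{Hardness of Thresholding and Sparse Approximation with Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Look ahead thresholding is a fast substitute for the rule that keeps the $s$ entries which best explain the measurements. We ask how well any efficient rule can do on average when the matrix and the support are arbitrary and the nonzero coefficients are random. For independent random signs we find the answer up to a factor of two, assuming $\NP\neq\RP$. With $gs$ columns, for a fixed integer $g$, a greedy method leaves at most a fraction $1/(1+g)$ of the expected energy unexplained, and no polynomial time algorithm can guarantee less than $(1-e^{-2g})/(2g)$. For $g=1$ these fractions are $0.5$ and $0.432\ldots$. For Gaussian coefficients, with unnormalized columns and small Gaussian noise, we show that no constant $g$ allows an efficient algorithm to fit the data down to the noise level. Both proofs rest on a dictionary for which the measurements of a random signal can be simulated without knowing its support.
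\end{abstract}

\maketitle

\section{Introduction}

A signal with few nonzero entries can often be reconstructed from few linear measurements. The computational task behind this is sparse approximation. Given $A\in\R^{m\times d}$ and measurements $y=Ax^*$ of an $s$-sparse vector $x^*$, possibly with noise, we wish to solve
\begin{align}
\min_{x\in\R^d}\ C(x)=\|y-Ax\|_2^2\qquad\text{subject to } \|x\|_0\le gs. \label{problem}
\end{align}
The factor $g\ge1$ says how much sparsity we are willing to give up.

Iterative hard thresholding \cite{BD} attacks \eqref{problem} by taking gradient steps and keeping the largest entries. Ashbrock \cite{Ashbrock} observed that this choice of entries ignores $A$ and $y$. A better rule would keep the entries for which $C$ is smallest. He set that rule aside as intractable, replaced it with a surrogate called look ahead thresholding, and argued for the surrogate through an average case analysis over Gaussian matrices. Since one often cannot choose the matrix, it is natural to average over the signal instead. How close can an efficient rule come to the ideal one on a typical signal, if it may use $A$ and $y$ in any way at all?

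We study this question when $A$ and the support of $x^*$ are arbitrary and the nonzero coefficients are drawn independently. Our results are the following.
\begin{enumerate}
\item For random signs without noise, let $\rho^*(g)$ be the infimum of the ratios $\E\, C(\hat x)/\E\|y\|_2^2$ that polynomial time algorithms can guarantee in \eqref{problem}. If $\NP\ne\RP$, then for every fixed integer $g\ge1$,
\begin{align}
\frac{1-e^{-2g}}{2g}\ \le\ \rho^*(g)\ \le\ \frac1{1+g}. \label{main_bounds}
\end{align}
The two sides differ by less than a factor of two (Theorem \ref{sign_theorem}). On the hard instances the ideal thresholding of the first gradient step has cost zero.
\item For Gaussian coefficients, and for many other laws, every fixed $g$ has an associated constant relative error that is $\NP$-hard to reach under randomized reductions. Here the columns are not normalized and the measurements carry a small Gaussian noise (Theorem \ref{noisy_theorem}).
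\item Hardness persists in both models for $g=(\log d)^c$ with a small constant $c$, unless $\NP$ has randomized quasi-polynomial time algorithms (Theorem \ref{growing_theorem}). The lower bound in \eqref{main_bounds} also survives unlimited preprocessing of $A$, unless $\NP\subseteq\mathsf{P/poly}$ (Theorem \ref{preprocessing_theorem}).
\end{enumerate}
The upper bound in \eqref{main_bounds} follows from the classical analysis of greedy approximation \cite{DT}. The lower bounds are our contribution.

Worst case hardness of \eqref{problem} is well understood. Natarajan \cite{Natarajan} proved $\NP$-hardness, and \c{C}ivril \cite{Civril} obtained a constant gap from maximum coverage. Amaldi and Kann \cite{AK} and Foster, Karloff and Thaler \cite{FKT} ruled out nearly polynomial values of $g$ under standard assumptions. Conditional lower bounds in terms of the conditioning of $A$ appear in \cite{ZWJ,LMW}. In all of these works the reduction chooses the coefficients of the planted solution, most often making them all equal to one. The arguments do not apply once the coefficients are redrawn at random. They do cover a much larger range of $g$ than ours.

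Randomness in the signal is known to help. Random supports and signs give recovery guarantees for incoherent matrices \cite{Tropp,CP}. Chandrasekaran, Meka and Stavropoulos \cite{CMS} showed that a uniformly random support permits efficient prediction for essentially every matrix. In the other direction, Gupte, Vafa and Vaikuntanathan \cite{GVV} derived average case hardness for certain random designs from lattice assumptions. We know of no earlier $\NP$-hardness result for \eqref{problem} in which the coefficients are independent of each other, of the matrix and of the support.

The difficulty is that a reduction must produce $y=Ax^*$ without knowing the support, since the support encodes the solution of a hard problem. When all coefficients equal one, it can arrange that every solution gives the same $y$. With random coefficients, $y$ ranges over a subspace that depends on the solution. We resolve this by making each measurement a product of many independent variables. Whichever solution is the true one, exactly one factor acts as a coefficient, and the other factors determine which column it multiplies.

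Section \ref{background_section} fixes the model and recalls the greedy bound and the label cover problem. Section \ref{dictionary_section} builds the dictionary. Section \ref{average_section} proves the lower bounds, and Section \ref{conclusions_section} lists what remains open.

\section{Background Information}\label{background_section}

We write $A_i$ for the $i$th column of $A$, $P_\Omega$ for the projection onto the coordinates in $\Omega$, and $[k]=\{1,\dots,k\}$. For $S\subseteq[d]$ and a law $\mu$ on $\R$, the notation $x^*\sim\mu^S$ means that $x^*$ vanishes off $S$ and has independent entries of law $\mu$ on $S$. We always put $s=|S|$. If $\mu$ is uniform on $\{-1,1\}$, we say that $x^*$ has \emph{random signs}.

A \emph{decoder} is a randomized algorithm that receives a rational matrix $A$, the number $s$, the noise level if there is one, and the vector $y$. It returns a vector $\hat x$. When $y$ is real, the decoder reads its binary digits in order. Running time is measured against the encoding length of the other inputs. Probabilities are taken over the coefficients, the noise and the decoder's own choices, with $A$ and $S$ held fixed.

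\subsection{Thresholding and Greedy Selection}

Look ahead thresholding with weight $\eta$ sends $z$ to $P_\Omega z$, where $\Omega$ holds the $s$ largest of the scores $z_i^2-2\eta z_i\,\partial_iC(z)$ \cite{Ashbrock}. It approximates the rule that minimizes $C(P_\Omega z)$ over $|\Omega|=s$, which we call the \emph{ideal rule}. Any method that alternates polynomially many gradient steps with an efficient thresholding rule, at polynomial precision, is a polynomial time decoder. Our lower bounds therefore apply to all such methods.

\begin{definition}
A decoder has \emph{ratio $\rho$ at budget $g$} if it always returns a $gs$-sparse vector and
\begin{align*}
\E\,C(\hat x)\le\rho\,\E\|y\|_2^2
\end{align*}
for every $A$ and $S$, where $y=Ax^*$ and $x^*$ has random signs on $S$. We let $\rho^*(g)$ be the infimum of the ratios of polynomial time decoders.
\end{definition}

Exhaustive search has ratio zero. Our efficient benchmark is orthogonal matching pursuit, which repeatedly adds the column with the largest normalized correlation with the residual and then refits. The recursion in the next proof is that of DeVore and Temlyakov \cite{DT}.

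\begin{lemma}\label{greedy_lemma}
For every integer $g\ge1$, orthogonal matching pursuit run for $gs$ steps has ratio $1/(1+g)$.
\end{lemma}

\begin{proof}
Discard any zero columns. Let $w_n$ be the residual after $n$ steps, and put $c_n=\|w_n\|_2^2$ and $L=(\sum_{i\in S}\|A_i\|_2)^2$. The residual is orthogonal to the current fit, so
\begin{align*}
c_n=\langle w_n,y\rangle\le\sqrt L\,\max_i\frac{|\langle w_n,A_i\rangle|}{\|A_i\|_2}.
\end{align*}
Hence $c_{n+1}\le c_n-c_n^2/L$, which gives $1/c_{n+1}\ge1/c_n+1/L$ while the residual is nonzero. For any $\lambda\in[0,1]$, the Cauchy--Schwarz inequality now yields
\begin{align*}
c_{gs}\le\Big(\frac1{\|y\|_2^2}+\frac{gs}L\Big)^{-1}\le\lambda^2\|y\|_2^2+(1-\lambda)^2\frac L{gs}.
\end{align*}
The final bound also holds if $c_{gs}=0$. Independence of the signs gives $L\le s\sum_{i\in S}\|A_i\|_2^2=s\,\E\|y\|_2^2$. Take expectations and set $\lambda=1/(1+g)$.
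\end{proof}

\subsection{Label Cover}

A \emph{label cover instance} consists of a simple bipartite graph on $U\cup V$, label sets $\Sigma$ and $\Pi$, and a map $\pi_{uv}:\Sigma\to\Pi$ for every edge. A labeling assigns $\sigma_u\in\Sigma$ to each $u\in U$ and $b_v\in\Pi$ to each $v\in V$. It satisfies the edge $uv$ if $\pi_{uv}(\sigma_u)=b_v$. The \emph{value} of the instance is the largest fraction of edges that one labeling satisfies. The graph is \emph{biregular} if degrees are constant on each side.

We use the following standard consequence of the PCP theorem \cite{ALMSS} and parallel repetition \cite{Raz}. The regular form comes from \cite{Feige}.

\begin{theorem}\label{label_cover}
There is an absolute constant $C_0$ with the following property. Given a 3-CNF formula of size $N\ge2$ and $\delta\in(0,1/2]$, one can construct in time $N^{C_0\log_2(1/\delta)}$ a biregular label cover instance whose degrees and label sets have size at most $Q=\lceil\delta^{-C_0}\rceil$. The label sets depend only on $\delta$. The value is $1$ if the formula is satisfiable and at most $\delta$ otherwise.
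\end{theorem}

\section{A Dictionary That Hides the Support}\label{dictionary_section}

Fix integers $g\ge1$ and $k\ge2$ and a rational number $\theta\in(0,1)$. Given a formula of size $N$, apply Theorem \ref{label_cover} with
\begin{align}
\delta=\frac{\theta^3}{8g^2k^4}. \label{delta_choice}
\end{align}
We first turn the resulting instance into a set system and then turn the set system into a matrix.

\subsection{Technical Lemmas}

The set system is of the kind used for set cover and maximum coverage by Lund and Yannakakis \cite{LY} and Feige \cite{Feige}. The two lemmas in this subsection follow their arguments.

A \emph{block} is a tuple $h=(v;u_1,\dots,u_k)$, where $v\in V$ and $u_1,\dots,u_k$ are neighbors of $v$, not necessarily distinct. A \emph{row} is a pair $(h,p)$ with $p\in[k]^\Pi$. Let $m$ be the number of rows.

A \emph{type} is a triple $j=(u,l,\sigma)$ in $J=U\times[k]\times\Sigma$, and we call $l$ its \emph{slot}. The type \emph{enters} the block $h$ if $u_l=u$, and it then \emph{uses} the coordinate $b=\pi_{uv}(\sigma)$. Its set of rows is
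\begin{align*}
B_j=\{(h,p):\ j\text{ enters }h,\ \text{and }p_b=l\text{ for the coordinate }b\text{ that }j\text{ uses}\}.
\end{align*}
Let $\Gamma(j)$ be the set of types $j'\ne j$ with $B_{j'}\cap B_j\neq\emptyset$. Finally, put $s=k|U|$.

\begin{lemma}\label{basic_lemma}
The set system has the following properties.
\begin{enumerate}[(a)]
\item Each type enters a fraction $1/|U|$ of the blocks, and $|B_j|=m/s$.
\item At most $kQ$ types enter any block, and $|\Gamma(j)|\le kQ^3$.
\item If the formula is satisfiable, there is a set $J^*$ of $s$ types whose sets $B_j$ partition the rows.
\end{enumerate}
\end{lemma}

\begin{proof}
By biregularity, each $u_l$ is uniform on $U$ when $h$ is a uniform block. The condition $p_b=l$ holds on a fraction $1/k$ of a block. This proves (a).

A block is entered by $|\Sigma|$ types in each slot. If two types enter a common block, their vertices in $U$ have a common neighbor. For a given $j$ this leaves at most $Q^2$ vertices, each with at most $kQ$ types. This proves (b).

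For (c), take a labeling that satisfies every edge and let $J^*=\{(u,l,\sigma_u):u\in U,\ l\in[k]\}$. Exactly one type of $J^*$ enters the block $(v;u_1,\dots,u_k)$ in each slot, and all $k$ of them use the coordinate $b_v$. So the row $(h,p)$ lies only in the set whose slot is $p_{b_v}$.
\end{proof}

Now consider a list of types, with repetitions allowed. Let $n_h$ be the number of its entries that enter $h$. We say that $h$ has a \emph{match} if two entries with different slots enter $h$ and use the same coordinate.

\begin{lemma}\label{match_lemma}
If a list has at most $gs$ entries, then $\E_h\, n_h\le gk$ for a uniform block $h$. If in addition the formula is unsatisfiable, then at most a fraction $\theta$ of the blocks have a match.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{basic_lemma}(a). Put $T=2gk/\theta$. By Markov's inequality, $n_h>T$ for at most a fraction $\theta/2$ of the blocks.

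Let $L_{u,l}$ be the set of labels $\sigma$ for which $(u,l,\sigma)$ is on the list. Fix slots $l\ne l'$, and let $q$ be the fraction of blocks that have $n_h\le T$ and a match between these two slots. Define a random labeling as follows. Each $u$ takes a uniform element of $L_{u,l}$. Each $v$ picks a uniform neighbor $u'$ and a uniform $\sigma'\in L_{u',l'}$, and takes the label $\pi_{u'v}(\sigma')$. All choices are independent, and an arbitrary label is used when a set is empty.

For a uniform edge $uv$, the triple $(v,u,u')$ has the same law as $(v,u_l,u_{l'})$ for a uniform block. So with probability at least $q$, the sets $L_{u,l}$ and $L_{u',l'}$ have size at most $T$ and contain labels with a common image in $\Pi$. In that case the edge is satisfied with probability at least $T^{-2}$. Hence $q\le T^2\delta$. Summing over pairs of slots gives at most $k^2T^2\delta=\theta/2$, by \eqref{delta_choice}.
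\end{proof}

\subsection{The Dictionary and the Measurements}

Let $\G$ be a finite set of rational numbers. The matrix $A$ has one column for every pair $(j,\omega)$ with $j\in J$ and $\omega\in\G^{\Gamma(j)}$. We call $j$ the type of the column. Its entries are
\begin{align}
A_{j,\omega}(h,p)=\mathbf 1[(h,p)\in B_j]\prod_{j'\in\Gamma(j):\ (h,p)\in B_{j'}}\omega_{j'}. \label{column_def}
\end{align}
Since $m\le|V|Q^kk^Q$ and $d\le|J|\,|\G|^{kQ^3}$, we have
\begin{align}
\log_2(md)\le(kQ)^{O(1)}\log_2(N|\G|). \label{size_bound}
\end{align}
For $r\in\R^J$, define $Y(r)\in\R^m$ by
\begin{align}
Y(r)(h,p)=\prod_{j:\ (h,p)\in B_j}r_j. \label{target_def}
\end{align}
Empty products equal one. Neither $A$ nor $Y$ refers to a satisfying assignment, and $A$ does not depend on $r$. The next lemma is the main idea of the paper.

\begin{lemma}\label{planting_lemma}
Suppose that the formula is satisfiable, and let $r\in\R^J$ have independent entries of law $\mu$. Let $\tilde r_j$ be a point of $\G$ nearest to $r_j$, with ties broken by a fixed rule. Define
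\begin{align*}
S=\{(j,\tilde r|_{\Gamma(j)}):j\in J^*\},
\end{align*}
and let $x^*$ equal $r_j$ at the index $(j,\tilde r|_{\Gamma(j)})\in S$ and zero off $S$. Then $|S|=s$, and conditionally on $S$ we have $x^*\sim\mu^S$. Moreover, $Ax^*=Y(r')$, where $r'$ agrees with $r$ on $J^*$ and with $\tilde r$ elsewhere.
\end{lemma}

\begin{proof}
The $s$ indices in $S$ have different types. The sets $B_j$ with $j\in J^*$ are disjoint, so $\Gamma(j)\cap J^*=\emptyset$ for every $j\in J^*$. Therefore $S$ is a function of $(r_j)_{j\notin J^*}$ and is independent of the coefficients $(r_j)_{j\in J^*}$.

A given row lies in $B_j$ for exactly one $j\in J^*$, and every other type containing that row belongs to $\Gamma(j)$. By \eqref{column_def}, the entry of $Ax^*$ in this row is $r_j$ times the product of $\tilde r_{j'}$ over those other types. This is the entry of $Y(r')$.
\end{proof}

If $\mu$ is supported on $\G$, then $Ax^*=Y(r)$ exactly. We can thus sample the measurements of a random signal without knowing $J^*$, and their law is the same for every satisfying assignment. This is analogous to witness indistinguishability in cryptography \cite{FS}.

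Every reduction below runs a decoder and then applies the same test to its output.

\begin{definition}\label{test_def}
The list of a vector $\hat x\in\R^d$ contains the type of each column in its support, with repetitions. We say that $\hat x$ \emph{passes} if it is $gs$-sparse and its list gives a match in more than a fraction $\theta$ of the blocks.
\end{definition}

The test takes time polynomial in $md$. By Lemma \ref{match_lemma}, no vector passes if the formula is unsatisfiable.

\section{Average Case Analysis}\label{average_section}

It remains to show that a sparse vector of small cost must pass. This needs care, because $A$ has many columns of each type. A decoder may use columns whose parameters $\omega$ disagree with $r$, and it may arrange for their errors to cancel.

\subsection{Random Signs without Noise}

In this subsection $\G=\{-1,1\}$. The entries of $A$ then lie in $\{-1,0,1\}$, and every column has $m/s$ nonzero entries.

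For $\beta\subseteq\Pi$, let $\chi_\beta(t)=\prod_{b\in\beta}t_b$ on the cube $\{-1,1\}^\Pi$. These functions are orthonormal for the uniform measure. The following estimate limits what cancellation can achieve.

\begin{lemma}\label{cube_lemma}
If $F=\sum_{i=1}^nz_i(\chi_{\beta_i}-\chi_{\beta_i'})$ with real coefficients $z_i$, then
\begin{align*}
\E_t\,(1-F(t))^2\ge\frac1{n+1}.
\end{align*}
\end{lemma}

\begin{proof}
Form the graph on the subsets of $\Pi$ with the $n$ edges $\{\beta_i,\beta_i'\}$, and let $\mathcal K$ be the component containing $\emptyset$. Then $|\mathcal K|\le n+1$. Put $W=\sum_{\beta\in\mathcal K}\chi_\beta$. Each edge has both ends or neither end in $\mathcal K$, so $\E[WF]=0$. Also $\E W=1$ and $\E W^2=|\mathcal K|$. Hence
\begin{align*}
1=\big(\E[W(1-F)]\big)^2\le(n+1)\,\E(1-F)^2. &\qedhere
\end{align*}
\end{proof}

We apply this to random subcubes of each block. Define
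\begin{align*}
\psi_k(g)=\int_0^1\Big(1-\frac{2w}k\Big)^{gk}dw,\qquad \psi(g)=\lim_{k\to\infty}\psi_k(g)=\frac{1-e^{-2g}}{2g}.
\end{align*}

\begin{lemma}\label{sign_lemma}
Let $r\in\{-1,1\}^J$. If $\hat x$ is $gs$-sparse and does not pass, then
\begin{align*}
\|Y(r)-A\hat x\|_2^2\ge(\psi_k(g)-\theta)\,m.
\end{align*}
\end{lemma}

\begin{proof}
Fix a block $h$ without a match, and regard all vectors as functions of $p\in[k]^\Pi$. Let $c_b$ be the number of entries of the list that enter $h$ and use the coordinate $b$, so that $\sum_bc_b=n_h$. Since there is no match, these $c_b$ entries share one slot $l(b)$. If $c_b=0$, choose $l(b)$ arbitrarily.

For each $b$, independently choose a uniform two element subset $D_b\subseteq[k]$. A uniform point of the random subcube $\prod_bD_b$ is uniform on $[k]^\Pi$. Identify $D_b$ with $\{-1,1\}$, sending $l(b)$ to $-1$ whenever $l(b)\in D_b$.

The entries of $Y(r)$ are signs, so $(Y(r)-A\hat x)^2=(1-F)^2$, where $F$ is the entrywise product of $Y(r)$ and $A\hat x$. On this block, each factor in the products of \eqref{column_def} and \eqref{target_def} contributes a sign that depends on a single coordinate of $p$. On the subcube, any product of such signs equals $\pm\chi_\beta$ for some $\beta$.

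Now take a column in the support of $\hat x$ whose type enters $h$ and uses $b$. If $l(b)\notin D_b$, it vanishes on the subcube. Otherwise its product with $Y(r)$ is
\begin{align*}
\pm\chi_\beta\cdot\frac{1-t_b}2=\pm\frac12\big(\chi_\beta-\chi_{\beta\triangle\{b\}}\big).
\end{align*}
So Lemma \ref{cube_lemma} applies with $n=\sum_bc_b\mathbf 1[l(b)\in D_b]$. These indicators are independent and have mean $\alpha=2/k$. Therefore
\begin{align*}
\E_p\,(1-F(p))^2\ \ge\ \E\,\frac1{n+1}=\int_0^1\E\,\tau^{n}\,d\tau
&=\int_0^1\prod_b\big(1-\alpha+\alpha\tau^{c_b}\big)\,d\tau\\
&\ge\int_0^1(1-\alpha+\alpha\tau)^{n_h}\,d\tau.
\end{align*}
The last step uses the convexity of $\tau\mapsto\tau^{c_b}$.

The final integral is at most one, and it is a convex, nonincreasing function of $n_h$. We average over all blocks, losing at most $\theta$ for those with a match. Jensen's inequality and $\E_hn_h\le gk$ then give the claim, after the substitution $w=1-\tau$.
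\end{proof}

We can now prove our first main theorem.

\begin{theorem}\label{sign_theorem}
Assume $\NP\ne\RP$. Fix an integer $g\ge1$ and a number $\rho<\psi(g)$. No polynomial time decoder has the following guarantee: for every $A$ and $S$, given $y=Ax^*$ with random signs on $S$, it returns with probability at least $1/d$ a vector satisfying
\begin{align*}
\|\hat x\|_0\le gs\qquad\text{and}\qquad C(\hat x)\le\rho\|y\|_2^2.
\end{align*}
This holds even if $A$ has entries in $\{-1,0,1\}$, its columns have equal norms, and the columns indexed by $S$ have disjoint supports. Consequently,
\begin{align*}
\frac{1-e^{-2g}}{2g}\le\rho^*(g)\le\frac1{1+g}.
\end{align*}
\end{theorem}

\begin{proof}
Suppose such a decoder exists. Choose constants $k$ and $\theta$ with $\psi_k(g)-\theta>\rho$. Given a formula of size $N$, construct $A$, which takes polynomial time by \eqref{size_bound}. Draw $r$ uniformly from $\{-1,1\}^J$, run the decoder on $y=Y(r)$, and accept if its output passes. An unsatisfiable formula is never accepted.

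Suppose the formula is satisfiable. By Lemma \ref{planting_lemma} we have $y=Ax^*$, and conditionally on $S$ the vector $x^*$ has random signs on $S$. The columns indexed by $S$ have disjoint supports. The decoder's guarantee applies to each value of $S$, and $\|y\|_2^2=m$. So with probability at least $1/d$ the output is $gs$-sparse and has cost at most $\rho m$. Such an output passes, by Lemma \ref{sign_lemma}. Repeating the experiment $d$ times gives an $\RP$ algorithm for satisfiability, a contradiction.

Next, suppose a decoder has ratio $\rho<\psi(g)$, and choose $\rho'\in(\rho,\psi(g))$. When the columns indexed by $S$ have disjoint supports, $\|y\|_2$ does not depend on the signs. Markov's inequality then gives $C(\hat x)\le\rho'\|y\|_2^2$ with probability at least $1-\rho/\rho'$, and the same reduction applies with $\rho'$ in place of $\rho$. Hence $\rho^*(g)\ge\psi(g)$. The upper bound is Lemma \ref{greedy_lemma}.
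\end{proof}

Since $e^{-2g}<1/(1+g)$, the lower bound exceeds half of the upper bound. So, in the sense of the guaranteed ratio, no efficient use of $A$ and $y$ improves on greedy selection by a factor of two. The case $g=1$ separates efficient thresholding from the ideal rule.

\begin{corollary}\label{thresholding_corollary}
Consider instances in which all columns of $A$ have the same norm $a>0$, the columns indexed by $S$ are orthogonal, and $x^*$ has random signs. Let $z=a^{-2}A^{T}y$ be the normalized gradient step from zero. The ideal rule applied to $z$ always has cost zero. Unless $\NP=\RP$, no polynomial time rule $H$ with $s$-sparse output, given $A$, $y$ and $z$, satisfies $\E\,C(H(z))\le0.43\,\E\|y\|_2^2$ on all such instances.
\end{corollary}

\begin{proof}
Orthogonality gives $P_Sz=x^*$, so the ideal rule has cost zero. Computing $z$ and applying $H$ is a polynomial time decoder. The instances in the preceding proof are of the stated form, and $\psi(1)>0.432$.
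\end{proof}

\subsection{General Coefficients with Noise}

A finite dictionary cannot contain every value of a continuous parameter. We therefore take $\G$ to be a fine grid and let a small amount of noise hide the rounding.

\begin{definition}
A law $\mu$ is \emph{admissible} if $X\sim\mu$ satisfies $\E X^2\le1$ and $\E\max\{0,\ln(1/|X|)\}<\infty$, and if $\mu$ can be sampled efficiently. By the last condition we mean that, in time polynomial in $b$, one can generate a rational number that can be coupled to lie within $2^{-b}$ of $X$ except with probability $2^{-b}$.
\end{definition}

The standard Gaussian law is admissible. So are the Laplace law of unit variance and the uniform law on any rational interval in $[-1,1]$. The mean need not be zero.

\begin{theorem}\label{noisy_theorem}
Assume $\NP\ne\RP$. For every admissible law $\mu$ and every integer $g\ge1$, there is $\epsilon>0$ such that no polynomial time decoder has the following guarantee. For every $A$, every $S$ and every rational $\nu>0$, given
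\begin{align*}
y=Ax^*+e,\qquad x^*\sim\mu^S,\qquad e\sim N(0,\nu^2I)\ \text{independent of }x^*,
\end{align*}
it returns with probability at least $1/2$ a vector satisfying
\begin{align}
\|\hat x\|_0\le gs\qquad\text{and}\qquad\|y-A\hat x\|_2\le\epsilon\|y\|_2+m\|e\|_2. \label{noisy_goal}
\end{align}
\end{theorem}

The signal $x^*$ itself satisfies \eqref{noisy_goal} with $g=1$ and $\epsilon=0$, so exhaustive search does too.

\begin{proof}
Suppose such a decoder exists for the $\epsilon$ chosen below. Take $k=2$ and $\theta=1/2$. Let $\kappa\ge1$ be an integer upper bound for $\E\max\{0,\ln(1/|X|)\}$, and put
\begin{align*}
\epsilon=2^{-240Q\kappa},\qquad\nu=\frac\epsilon m,\qquad R=20|J|,\qquad\zeta=\frac{\nu}{20mQR^{2Q}}.
\end{align*}
The number $\epsilon$ depends only on $g$ and $\mu$. Let $\G$ consist of the multiples of $\zeta$ in $[-R,R]$. By \eqref{size_bound}, the matrix $A$ has polynomial size.

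The reduction draws $r$ with independent entries of law $\mu$ and an independent $e\sim N(0,\nu^2I)$. It runs the decoder on $y'=Y(r)+e$ and accepts if the output passes. An unsatisfiable formula is never accepted.

Suppose the formula is satisfiable. We first study the decoder on $y=Ax^*+e$, where $x^*$ comes from Lemma \ref{planting_lemma}. Conditioning on $S$ shows that \eqref{noisy_goal} holds with probability at least $1/2$. For a block $h$, put
\begin{align*}
Z_h=\prod_{j\text{ enters }h}\min\{1,|r_j|\},
\end{align*}
and call $h$ \emph{faint} if $Z_h<\exp(-160Q\kappa)$. Since $\E\ln(1/Z_h)\le2Q\kappa$, each block is faint with probability at most $1/80$. By Markov's inequality, each of the following four events fails with probability at most $1/20$:
\begin{enumerate}[(i)]
\item at most a quarter of the blocks are faint;
\item $\max_j|r_j|\le R$;
\item $\|Y(r)\|_2\le5\sqrt m$;
\item $\|e\|_2\le5\nu\sqrt m$.
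\end{enumerate}
So these events and \eqref{noisy_goal} hold together with probability at least $3/10$. We claim that $\hat x$ then passes.

Each entry of $Y(r)$ is a product of at most $2Q$ factors. By (ii) these factors have size at most $R$, and rounding moves each by at most $\zeta$. Lemma \ref{planting_lemma} gives
\begin{align}
\|Y(r)-Ax^*\|_2\le\sqrt m\cdot2QR^{2Q}\zeta\le\nu/10. \label{rounding_bound}
\end{align}
Hence $\|y-Y(r)\|_2\le6\epsilon\sqrt m$ and $\|y\|_2\le6\sqrt m$. Combining these bounds with \eqref{noisy_goal} and (iv),
\begin{align}
\|Y(r)-A\hat x\|_2\le17\epsilon\sqrt m. \label{small_residual}
\end{align}

If $\hat x$ does not pass, then by (i) at least a quarter of the blocks are not faint and have no match. In such a block, the listed types that use a given coordinate $b$ all have the same slot. Choose $p_b\in\{1,2\}$ different from that slot, and arbitrarily if no listed type uses $b$. Every column in the support of $\hat x$ vanishes on the resulting row $(h,p)$, while $|Y(r)(h,p)|\ge Z_h$. There are at least $m2^{-Q}$ blocks, so
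\begin{align*}
\|Y(r)-A\hat x\|_2\ge\tfrac12\,2^{-Q/2}\exp(-160Q\kappa)\sqrt m\ge100\,\epsilon\sqrt m.
\end{align*}
This contradicts \eqref{small_residual} and proves the claim.

It remains to replace $y$ by $y'$. Two Gaussian laws with covariance $\nu^2I$ and means at distance $\Delta$ have total variation distance at most $\Delta/(2\nu)$. Since \eqref{rounding_bound} holds on the event (ii), the laws of $y$ and $y'$ are within $1/20+1/20$ of each other. Finally, the decoder reads only polynomially many digits, and each entry of $y'$ has density at most $1/\nu$. Sampling $r$ and $e$ to polynomial precision therefore reproduces all those digits except with probability $1/20$. The reduction accepts a satisfiable formula with probability at least $3/10-3/20>0$, and repetition gives $\NP=\RP$.
\end{proof}

\subsection{Growing Budgets and Preprocessing}

The logarithm of the size of our dictionary grows only polynomially with $g$. This lets $g$ grow with $d$.

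\begin{theorem}\label{growing_theorem}
There is an absolute constant $c>0$ with the following property. Put $g(d)=(\log_2d)^c$, and assume that satisfiability has no randomized quasi-polynomial time algorithm. Then no quasi-polynomial time decoder achieves either of the following for every $A$ and $S$, with probability at least $1/2$ and with $\|\hat x\|_0\le g(d)s$:
\begin{enumerate}[(a)]
\item $C(\hat x)\le\|y\|_2^2/(4g(d))$, for random signs without noise;
\item $\|y-A\hat x\|_2\le m\|e\|_2$ at every noise level, in the model of Theorem \ref{noisy_theorem} with any one fixed admissible law.
\end{enumerate}
\end{theorem}

\begin{proof}
For a formula of size $N$, take $g=\lceil\log_2N\rceil$ and $k=2$. In case (a), take $\theta=1/(20g)$ and $\G=\{-1,1\}$. In case (b), take the parameters from the proof of Theorem \ref{noisy_theorem}. In both cases $Q$ and $\log_2|\G|$ are at most $g^{O(1)}$ for large $N$. By \eqref{size_bound}, there is an absolute integer $C_1$ such that the encoding length of $A$ is at most $2^{g^{C_1}}$ for large $N$. Repeat columns until $d=2^{g^{C_1}}$, giving each copy the type of its original. With $c=1/C_1$ we then have $g(d)=g$.

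In case (a),
\begin{align*}
\psi_2(g)-\theta=\frac1{2g+1}-\frac1{20g}>\frac1{4g},
\end{align*}
so the proof of Theorem \ref{sign_theorem} applies. In case (b) the decoder satisfies \eqref{noisy_goal}, so the proof of Theorem \ref{noisy_theorem} applies. Both reductions now take time $2^{(\log N)^{O(1)}}$.
\end{proof}

In practice one matrix is used for many signals, and a thresholding rule can be tuned or trained for it in advance. We model this by allowing an arbitrary circuit of polynomial size for each matrix.

\begin{theorem}\label{preprocessing_theorem}
Fix an integer $g\ge1$ and a number $\rho<\psi(g)$. There are matrices $\bar A^{(N)}$ with entries in $\{-1,0,1\}$, computable in time polynomial in $N$, with the following property. Unless $\NP\subseteq\mathsf{P/poly}$, no family of randomized circuits of polynomial size maps $(s,y)$ to a $gs$-sparse vector with $\E\,C(\hat x)\le\rho\,\E\|y\|_2^2$ for every $N$ and $S$, where $y=\bar A^{(N)}x^*$ and $x^*$ has random signs on $S$.
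\end{theorem}

\begin{proof}
Choose constants $\rho'$, $k$ and $\theta$ with $\rho<\rho'<\psi_k(g)-\theta$. The label cover instances that come from formulas of size $N$ share their label sets, and their vertices can be named from one set of polynomial size. Name a block by the tuple $(v;u_1,\dots,u_k)$ together with its $k$ maps $\pi_{u_lv}$. The rows of $\bar A^{(N)}$ are all pairs $(h,p)$, where $h$ ranges over all possible names.

The column \eqref{column_def} of type $(u,l,\sigma)$ is determined by a local description. This consists of the type, the at most $Q$ neighbors of $u$, the at most $Q$ neighbors of each of these, the maps on all these edges, and the signs $\omega$. Give $\bar A^{(N)}$ one column for every such description. Since $k$ and $Q$ are constants, there are polynomially many rows and columns.

Given a formula, extend its vector $Y(r)$ by zeros to all rows of $\bar A^{(N)}$. The columns of its matrix $A$, extended by zeros, occur in $\bar A^{(N)}$, so Lemma \ref{planting_lemma} still holds.

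Now restrict any column of $\bar A^{(N)}$ to a block of this formula. The name of the block records its maps. So the restriction is either zero, or the column's type enters the block and the restriction is $\mathbf 1[p_b=l]$ times a product of signs that each depend on one coordinate, where $l$ is the slot of that type and $b$ is the coordinate it uses. The proof of Lemma \ref{sign_lemma} needs nothing more, since a zero restriction can be treated as a zero coefficient. Columns whose vertex is not in $U$ vanish on the rows of the formula and are left off the list. The additional rows can only increase the cost.

The reduction of Theorem \ref{sign_theorem} therefore works with one decoding circuit for all formulas of size $N$. It gives randomized circuits of polynomial size for satisfiability. Amplifying them and fixing their random bits gives $\NP\subseteq\mathsf{P/poly}$.
\end{proof}

\section{Conclusions}\label{conclusions_section}

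We have shown that, when the matrix and the support are arbitrary, drawing the coefficients at random does not remove the hardness of sparse approximation. For random signs and $\NP\ne\RP$, the best efficient guarantee with $gs$ columns is a relative cost of order $1/g$, and greedy selection is within a factor of two of it. In particular, no efficient surrogate can match the ideal thresholding rule on average for all matrices and supports.

Our matrices have very short linear dependencies among their columns, so they are far from restricted isometries. The results concern fitting the measurements with few columns. They do not conflict with the recovery theorems or the experiments of \cite{Ashbrock}, or with the results for random supports in \cite{CMS}.

Three questions remain open. First, we have not closed the gap in \eqref{main_bounds}. We expect that $\rho^*(g)=1/(1+g)$, since the restriction to subcubes in Lemma \ref{sign_lemma} appears to be where we lose. Second, the constant $\epsilon$ in Theorem \ref{noisy_theorem} is exponentially small in a power of $g$, and the proof needs both noise and unequal column norms. The true rate for Gaussian coefficients may be much faster than $1/g$. Third, each of our columns stores one parameter for every set that overlaps it, which confines the method to budgets polylogarithmic in $d$. We do not know whether random signs remain hard in the much larger range known for worst case coefficients.

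\end{document}
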